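# Sharp Data-Processing Inequalities for Bregman Divergences of Negative Tsallis Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel never increases the Kullback–Leibler divergence, but it can increase the Bregman divergence $D_\alpha$ of the negative $\alpha$-Tsallis entropy. We determine by how much. For all orders $\alpha,\beta\le2$ and all alphabet sizes, we compute the least $\eta$ such that every channel $\Phi$ satisfies
$$D_\beta(\Phi p\Vert\Phi q)\le\eta\cdot D_\alpha(p\Vert q).$$
The case $\beta=2$ is the sharp Pinsker inequality for $D_\alpha$. We also show that, on the positive part of the $\alpha$-unit ball, the optimal constant of each individual map is $\|\Phi\|_{\alpha\to\beta}^\beta$ whenever $0<\alpha\le\min\{2,\beta\}$. Both results hold for matrices and arbitrary positive maps. They imply that the data-processing gap of the sandwiched Rényi quasi-entropy is convex for orders in $(1,2]$, and a strong subadditivity inequality relative to arbitrary product states.

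## 1 Introduction and Related Works

A forecaster who announces a distribution $q$ on $[K]=\{1,\dots,K\}$, when outcomes follow $p$, pays an excess risk that depends on the scoring rule. Under the log loss it is the Kullback–Leibler divergence. Under the Tsallis loss of order $\alpha$ it is the Bregman divergence $D_\alpha(p\Vert q)$ of the negative Tsallis entropy, also called the beta-divergence or density power divergence. Beretta, Cesari and Colomboni [4] found the largest constant in the Pinsker inequality
$$D_\alpha(p\Vert q)\ge\frac{C_{\alpha,K}}2\,\|p-q\|_1^2 .\tag{1}$$
It equals $2^{1-\alpha}$ for $\alpha\le1$. For $1<\alpha\le2$ it equals $K^{1-\alpha}$, up to a correction when $K$ is odd. For $\alpha>2$ and $K\ge3$ it vanishes.

Forecasts are often transformed before they are used. Classes are merged, or labels are corrupted by noise, and the result may be scored with another loss. Such a transformation is a stochastic matrix $W$ from $[K]$ to $[M]$. For the log loss, the data-processing inequality says that $W$ cannot increase the excess risk. On three or more symbols, multiples of $D_1$ are the only Bregman divergences with this property [12].

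Nevertheless, (1) is a data-processing inequality of a more general kind. Since $\sup_W D_2(Wp\Vert Wq)=\frac14\|p-q\|_1^2$, it bounds $D_2$ at the output of any channel by a multiple of $D_\alpha$ at the input. This suggests a question:

> *By what factor can $D_\beta$ at the output of a channel exceed $D_\alpha$ at its input?*

We give two answers. Theorem 3 computes the factor $\eta_{\alpha\to\beta}(K,M)$ of the worst channel for all $\alpha,\beta\le2$. Its main regimes appear in Table 1. Theorem 6 treats one map at a time and identifies its optimal constant with a power of its operator norm.

**Table 1.** Sharp constants for channels with $K$ inputs and $M$ outputs.

| Regime | $\eta_{\alpha\to\beta}(K,M)$ | Notes |
|---|---|---|
| $0\le\alpha=\beta\le1$ | $(M-1)^{1-\alpha}$ | Depends only on the output size |
| $1\le\alpha=\beta<2$ | $(K-1)^{\alpha-1}$ | Depends only on the input size |
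| $\alpha\le1\le\beta\le2$ | $2^{\alpha-\beta}$ | Depends on neither |
| $\alpha\le2=\beta$ | $1/(2C_{\alpha,K})$ | Equivalent to (1) |
| Other $\max\{\alpha,0\}\le\beta\le2$ | Formula (3) | Of order $K^{\alpha-1}$ or $M^{1-\beta}$ |
| $\beta<\max\{\alpha,0\}\le 2$ | $+\infty$ | No inequality |
| $\alpha>2$, $K\ge3$ | $+\infty$ | No inequality, for any $\beta$ |

The proofs apply to positive definite matrices $\rho,\sigma$ as well as to vectors. They rest on the infinitesimal form of the identity
$$D_\alpha(\rho\Vert\sigma)=\frac1{\Gamma(1+\alpha)\Gamma(2-\alpha)}\int_{\mathbb R}\frac{\operatorname{Tr}\big((1-t)\sigma+t\rho\big)_-^{\alpha}}{t^2\,|t-1|}\,dt,\qquad0\le\alpha<2,\tag{2}$$
where $X_-$ is the negative part of $X$.

**Other data-processing inequalities.** For $\alpha=1$, monotonicity under positive trace-preserving maps is due to Müller-Hermes and Reeb [17]. For other orders, the closest results we know concern $\alpha=\beta$ and special maps. Pitrik and Virosztek [18], building on Chen and Tropp [7], proved that the matrix divergence $D_\alpha$ is jointly convex for $1\le\alpha\le2$. They deduced monotonicity under mixtures of unitary conjugations, and showed that a partial trace can increase $D_\alpha$. Lewin and Sabin [15] treated the maps $X\mapsto AXA^*$ with $A$ a contraction. Harremoës [9] studied monotone Bregman divergences on the bit and the qubit, so we make no claim to the case $K=M=2$, $\alpha=\beta$.

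**Origin of the tools.** For $\alpha=1$, identity (2) is Frenkel's formula [8], which Hirche and Tomamichel [11] applied to contraction coefficients. Our derivation counts eigenvalues after a shift by the identity, as Yoeli and Gour [19] do for $\alpha=1$. For $\alpha>0$, one could also reduce (2) to scalars using Heinävaara's tracial joint spectral measure [10]. Our comparison between two orders adapts the single-crossing proof of Berwald's inequality [5]. Finally, for vectors and $1<\alpha=\beta\le2$, Theorem 6 could be deduced from the dilation theorem for positive contractions [1]. That theorem fails in the noncommutative setting [13].

## 2 Data Processing for Bregman Divergences of Tsallis Entropies

Let $\mathbb H_K$ be the space of Hermitian $K\times K$ matrices. We identify vectors with diagonal matrices. Write $X=X_+-X_-$ for the decomposition into positive and negative parts, and $\|X\|_\gamma=(\operatorname{Tr}|X|^\gamma)^{1/\gamma}$ for $\gamma>0$. We use the convention $0^0=0$, so that $\operatorname{Tr}X_+^0=\operatorname{rank}X_+$. A *state* is a positive definite matrix of trace one.

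**Definition 1 (Divergences).** Let $f_\alpha(x)=x^\alpha/(\alpha(\alpha-1))$ for $\alpha\notin\{0,1\}$, and let $f_0(x)=-\ln x$ and $f_1(x)=x\ln x$. For $\rho,\sigma\succ0$, set
$$D_\alpha(\rho\Vert\sigma)=\operatorname{Tr}\big[f_\alpha(\rho)-f_\alpha(\sigma)-f_\alpha'(\sigma)(\rho-\sigma)\big].$$

Thus $f_\alpha''(x)=x^{\alpha-2}$, and on vectors this is the normalization of [4].

**Definition 2 (Positive maps and channels).** A *positive map* is a linear map $\Phi\colon\mathbb H_K\to\mathbb H_M$ that sends positive definite matrices to positive definite matrices. It is a *channel* if it also preserves the trace. For $\alpha,\beta>0$, set
$$\|\Phi\|_{\alpha\to\beta}=\sup\{\|\Phi X\|_\beta:\ X\succeq0,\ \|X\|_\alpha\le1\}.$$

Complete positivity is not required. Any nonzero map that preserves positive semidefiniteness fits the definition once its output is restricted to the range of $\Phi I$. A stochastic matrix $W$ without zero rows defines a channel, which applies $W$ to the diagonal of its argument.

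We first describe the worst channel.

**Theorem 3 (Sharp constant over all channels).** *Let $K,M\ge2$. Denote by $\eta_{\alpha\to\beta}(K,M)$ the least $\eta\in[0,+\infty]$ such that*
$$D_\beta(\Phi\rho\Vert\Phi\sigma)\le\eta\cdot D_\alpha(\rho\Vert\sigma)$$
*for all channels $\Phi\colon\mathbb H_K\to\mathbb H_M$ and all states $\rho\ne\sigma$. Let $\alpha,\beta\le2$. If $\beta<\max\{\alpha,0\}$, this constant is infinite. Otherwise, with $r=(\alpha-1)_+$ and $s=(1-\beta)_+$,*
$$\eta_{\alpha\to\beta}(K,M)=\max_{\substack{k\in[K-1]\\ m\in[M-1]}}\ \sup_{0<x<1}\ \frac{m^s\,x^{\beta-2}+(M-m)^s\,(1-x)^{\beta-2}}{k^{-r}\,x^{\alpha-2}+(K-k)^{-r}\,(1-x)^{\alpha-2}}.\tag{3}$$
*In both cases the value is unchanged if only stochastic matrices and probability vectors are allowed.*

The next two remarks extract Table 1 from (3). All remarks are proved in Appendix A.

**Remark 4.** If $\max\{\alpha,0\}\le\beta\le2$, then
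$$2^{\alpha-\beta}\lfloor K/2\rfloor^{r}\lfloor M/2\rfloor^{s}\le\eta_{\alpha\to\beta}(K,M)\le2^{\alpha-\beta}(K-1)^r(M-1)^s.$$
The upper bound is an equality when $\alpha\le1\le\beta$ and when $\alpha=\beta<2$.

**Remark 5.** For $\alpha\le2$ we have $\eta_{\alpha\to2}(K,M)=1/(2C_{\alpha,K})$, and $k=\lfloor K/2\rfloor$ is optimal in (3). For $\alpha>2$ and $K\ge3$, the constant is infinite for every $\beta$. Hence, for even $K\ge4$, the constant $\eta_{\alpha\to\alpha}$ tends to $K-1$ as $\alpha\uparrow2$, equals $K/2$ at $\alpha=2$, and is infinite afterwards.

We now fix the map and drop the trace normalization.

**Theorem 6 (Sharp constant of each positive map).** *Let $0<\alpha\le2$ and $\alpha\le\beta<\infty$. For every positive map $\Phi$ and all $\rho,\sigma\succ0$,*
$$D_\beta(\Phi\rho\Vert\Phi\sigma)\le\|\Phi\|_{\alpha\to\beta}^{\beta}\cdot\max\{\|\rho\|_\alpha,\|\sigma\|_\alpha\}^{\beta-\alpha}\cdot D_\alpha(\rho\Vert\sigma).\tag{4}$$
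*For no $\Phi$ can $\|\Phi\|_{\alpha\to\beta}^\beta$ be replaced by a smaller number. The same statements hold for positive vectors and a nonnegative matrix $W$ without zero rows, with $\|W\|_{\alpha\to\beta}$ computed over nonnegative vectors.*

For equal orders, (4) reads
$$D_\alpha(\Phi\rho\Vert\Phi\sigma)\le\|\Phi\|_{\alpha\to\alpha}^\alpha\,D_\alpha(\rho\Vert\sigma).$$
So a positive map contracts $D_\alpha$ if and only if it contracts the $\alpha$-norm of positive matrices. For different orders, (4) turns hypercontractive estimates into inequalities between divergences. For example, let $T_\theta$ be the noise operator on $\{\pm1\}^n$, with $1<\alpha\le\min\{2,\beta\}$ and $0\le\theta\le\sqrt{(\alpha-1)/(\beta-1)}$. Bonami's theorem [6] says that $T_\theta$ is a contraction from $L^\alpha$ to $L^\beta$ of the uniform measure. After rescaling, (4) gives
$$\mathbb E_x\,D_\beta\big(T_\theta f(x)\Vert T_\theta g(x)\big)\le\mathbb E_x\,D_\alpha\big(f(x)\Vert g(x)\big)$$
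for all positive $f,g$ with $\mathbb Ef^\alpha\le1$ and $\mathbb Eg^\alpha\le1$.

**Remark 7.** Among positive orders, the range in Theorem 6 is the largest possible. If $\beta<\alpha$ or $\alpha>2$, some stochastic matrix admits no finite constant in (4).

We close the section with an application. For states $\rho,\omega$, the sandwiched Rényi quasi-entropy is
$$\widetilde Q_\alpha(\rho\Vert\omega)=\operatorname{Tr}(\omega^{-\kappa}\rho\,\omega^{-\kappa})^\alpha,\qquad\kappa=\frac{\alpha-1}{2\alpha}.$$

**Corollary 8.** *Let $1<\alpha\le2$.*

1. *For every channel $\Phi$ and state $\omega$, the function $\rho\mapsto\widetilde Q_\alpha(\rho\Vert\omega)-\widetilde Q_\alpha(\Phi\rho\Vert\Phi\omega)$ is convex.*
2. *Let $\rho$ be a tripartite state with marginals $\rho_S$, and let $\omega_1,\omega_2,\omega_3$ be any states of the three factors. Then $F(S)=\widetilde Q_\alpha\big(\rho_S\Vert\bigotimes_{i\in S}\omega_i\big)$ satisfies*
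$$F(12)+F(23)\le F(123)+F(2).$$

When every $\omega_i$ is maximally mixed, part 2 is [18, Theorem 4]. For diagonal matrices it follows from the tensorization inequality of Latała and Oleszkiewicz [14]. The corollary is proved in Appendix B.

## 3 Geometric Intuition Behind the Proofs

Both theorems reduce to comparing second derivatives. For vectors, the curvature of $\sum_if_\alpha(q_i)$ in the direction $v$ is $\sum_iv_i^2q_i^{\alpha-2}$. The negative exponent makes it hard to follow this quantity through a map.

Instead, we prolong the line $q-tv$ until it leaves the positive orthant. Its $i$-th coordinate overshoots the boundary by $(tv_i-q_i)_+$, and by scaling
$$\int_{\mathbb R}(tv_i-q_i)_+^\alpha\,\frac{dt}{|t|^3}=\text{const}\cdot v_i^2q_i^{\alpha-2}.$$
The integral converges at infinity only when $\alpha<2$, which explains the threshold in both theorems. Curvature is therefore a weighted integral of the $\alpha$-th power of the overshoot. For a nonnegative matrix, the overshoot of the image is at most the image of the overshoot. This is how the operator norm enters.

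When $\sum_iv_i=0$, the line leaves the orthant at both ends. The two overshoots occupy disjoint sets of at most $k$ and $K-k$ coordinates. If $\alpha=\beta<2$, one end can dominate both curvatures, and it is best to give that end $K-1$ coordinates. If $\beta=2$, the two ends contribute equally to the output and the best split is balanced. This produces the parity effect in (1).

## 4 Toward the Proofs: Auxiliary Results

For $\sigma\succ0$ and $V\in\mathbb H_K$, let $H_\gamma(\sigma;V)$ be the second derivative of $t\mapsto\operatorname{Tr}f_\gamma(\sigma+tV)$ at $0$. In a basis where $\sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, the divided-difference formula and Taylor's formula (see [18, eq. (4) and Lemma 1]) read
$$H_\gamma(\sigma;V)=\sum_{i,j}|V_{ij}|^2\int_0^1\big(u\lambda_i+(1-u)\lambda_j\big)^{\gamma-2}\,du,\tag{5}$$
$$D_\gamma(\sigma+V\Vert\sigma)=\int_0^1(1-u)\,H_\gamma(\sigma+uV;V)\,du\qquad(\sigma+V\succ0).\tag{6}$$
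In particular, $D_\gamma$ is homogeneous of degree $\gamma$, and
$$D_\gamma(\sigma+\varepsilon V\Vert\sigma)=\tfrac12\varepsilon^2H_\gamma(\sigma;V)+o(\varepsilon^2).\tag{7}$$
By (6) and (7),
$$\eta_{\alpha\to\beta}(K,M)=\sup\frac{H_\beta(\Phi\sigma;\Phi V)}{H_\alpha(\sigma;V)},\tag{8}$$
where the supremum is over channels $\Phi$, states $\sigma$ and traceless $V\neq0$. The same reduction applies to stochastic matrices and vectors.

Let $\mathrm B$ denote Euler's beta function. For $0\le\gamma<2$, put
$$c_\gamma=\frac1{\mathrm B(1+\gamma,2-\gamma)}=\frac2{\Gamma(1+\gamma)\Gamma(2-\gamma)}.$$

**Proposition 9 (Curvature as an integral of overshoots).** *For $0\le\gamma<2$, $\sigma\succ0$ and $V\in\mathbb H_K$,*
$$H_\gamma(\sigma;V)=c_\gamma\int_{\mathbb R}\operatorname{Tr}(tV-\sigma)_+^\gamma\,\frac{dt}{|t|^3}.$$

*Proof.* Let $z_1,\dots,z_K$ be the eigenvalues of $\sigma^{-1/2}V\sigma^{-1/2}$. By (5),
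$$H_0(\sigma;V)=\sum_{i,j}\frac{|V_{ij}|^2}{\lambda_i\lambda_j}=\sum_iz_i^2.$$
Sylvester's law of inertia gives $\operatorname{rank}(tV-\sigma)_+=\#\{i:tz_i>1\}$. Since $2\int_{\{t:\,tz>1\}}|t|^{-3}dt=z^2$ and $c_0=2$, the case $\gamma=0$ follows.

Now let $0<\gamma<2$. Insert the identity $\mathrm B(\gamma,2-\gamma)\,x^{\gamma-2}=\int_0^\infty w^{\gamma-1}(x+w)^{-2}dw$ into (5). By Tonelli's theorem and the case already proved,
$$\begin{aligned}\mathrm B(\gamma,2-\gamma)\,H_\gamma(\sigma;V)&=\int_0^\infty w^{\gamma-1}H_0(\sigma+wI;V)\,dw\\&=2\int_{\mathbb R}\int_0^\infty w^{\gamma-1}\operatorname{rank}(tV-\sigma-wI)_+\,dw\,\frac{dt}{|t|^3}.\end{aligned}$$
The rank counts the eigenvalues of $tV-\sigma$ that exceed $w$. The inner integral therefore equals $\gamma^{-1}\operatorname{Tr}(tV-\sigma)_+^\gamma$. Finally, $2/(\gamma\,\mathrm B(\gamma,2-\gamma))=c_\gamma$. ∎

For $h\colon[0,\infty)\to[0,\infty)$ and $0\le\gamma<2$, define
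$$J_\gamma(h)=c_\gamma\int_0^\infty h(t)^\gamma\,\frac{dt}{t^3}.$$
For $\delta,a>0$, the substitution $t=a/(\delta y)$ shows that the ramp $g(t)=(\delta t-a)_+$ satisfies
$$J_\gamma(g)=\delta^2a^{\gamma-2}.\tag{9}$$

**Lemma 10 (Ramps are extremal).** *Let $\delta,b>0$ and $0\le\gamma<2$. Let $h\colon[0,\infty)\to[0,\infty)$ be convex, vanish near $0$, and satisfy $\delta t-b\le h(t)\le\delta t$. Then there is a unique $a>0$ with $J_\gamma(h)=\delta^2a^{\gamma-2}$. It satisfies $a\le b$ and*
$$J_\beta(h)\le\delta^2a^{\beta-2}\qquad\text{for all }\beta\in[\gamma,2).$$

*Proof.* The integrals are finite, because $h$ vanishes near $0$ and grows at most linearly. By (9), $J_\gamma(h)\ge\delta^2b^{\gamma-2}$. Hence $a$ exists, is unique, and is at most $b$. Let $g(t)=(\delta t-a)_+$. It remains to prove $J_\beta(h)\le J_\beta(g)$ for $\beta>\gamma$. The hypotheses imply that $h$ is nondecreasing and $\delta$-Lipschitz.

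If $\gamma=0$, the equality $J_0(h)=J_0(g)$ says that $h$ vanishes exactly on $[0,a/\delta]$. Then $h\le g$, which suffices.

Suppose $\gamma>0$. The function $g-h$ is nonpositive on $[0,a/\delta]$ and nondecreasing on $[a/\delta,\infty)$. It vanishes at some $t_0\ge a/\delta$, since otherwise $J_\gamma(g)<J_\gamma(h)$. With $y_0=h(t_0)$, we have
$$g\le h\le y_0\ \text{ on }[0,t_0],\qquad y_0\le h\le g\ \text{ on }[t_0,\infty).$$
The function $\varphi(y)=y^\beta-\frac\beta\gamma y_0^{\beta-\gamma}y^\gamma$ decreases on $[0,y_0]$ and increases on $[y_0,\infty)$. Hence $\varphi(h)\le\varphi(g)$ everywhere. Integrate against $t^{-3}dt$. The terms of order $\gamma$ cancel, leaving $J_\beta(h)\le J_\beta(g)$. ∎

**Lemma 11 (Positive parts).** *Let $\gamma\ge0$.*

1. *If $Y\succeq0$ has rank at most $k$, where $k\ge1$, then*
$$k^{-(\gamma-1)_+}(\operatorname{Tr}Y)^\gamma\le\operatorname{Tr}Y^\gamma\le k^{(1-\gamma)_+}(\operatorname{Tr}Y)^\gamma.$$
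2. *If $X\preceq Y$, then $\operatorname{Tr}X_+^\gamma\le\operatorname{Tr}Y_+^\gamma$. In particular, $\operatorname{Tr}(\Phi X)_+^\gamma\le\operatorname{Tr}(\Phi(X_+))^\gamma$ for every positive map $\Phi$.*
3. *Let $\gamma\ge1$ and $\sigma\succ0$. On $[0,\infty)$, the function $h(t)=\|(tV-\sigma)_+\|_\gamma$ is convex, vanishes near $0$, and satisfies*
$$t\|V_+\|_\gamma-b\le h(t)\le t\|V_+\|_\gamma$$
*with $b=\|\sigma\|_\gamma$. For $\gamma=1$ one may take $b=\operatorname{Tr}P\sigma$, where $P$ projects onto the range of $V_+$.*

*Proof.* Part 1 is the usual comparison of power sums of $k$ nonnegative numbers. Part 2 follows from Weyl's monotonicity of eigenvalues, together with $\Phi X\preceq\Phi(X_+)$.

For part 3, let $\gamma^*$ be the conjugate exponent. By Hölder duality,
$$h(t)=\max\{t\operatorname{Tr}VY-\operatorname{Tr}\sigma Y:\ Y\succeq0,\ \|Y\|_{\gamma^*}\le1\}.$$
This is convex in $t$, and the two bounds follow from $0\le\operatorname{Tr}\sigma Y\le\|\sigma\|_\gamma$. For $\gamma=1$, the choice $Y=P$ gives the refined lower bound. Finally, $tV\preceq\sigma$ for small $t$. ∎

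The last lemma is needed only for negative orders.

**Lemma 12 (Negative orders).** *Let $\alpha<0$, $\sigma\succ0$, $V\ne0$ and $Z=\sigma^{-1/2}V\sigma^{-1/2}$. Then*
$$H_\alpha(\sigma;V)\ge\|V\|_\infty^\alpha\operatorname{Tr}|Z|^{2-\alpha}.$$

*Proof.* Put $\nu=2-\alpha>2$ and $G(\zeta)=\sigma^{-\nu\zeta/4}V\sigma^{-\nu\zeta/4}$. By Jensen's inequality,
$$\int_0^1\big(u\lambda_i+(1-u)\lambda_j\big)^{-\nu}du\ge\Big(\int_0^1\big(u\lambda_i+(1-u)\lambda_j\big)^{-2}du\Big)^{\nu/2}=(\lambda_i\lambda_j)^{-\nu/2}.$$
So (5) gives $H_\alpha(\sigma;V)\ge\|G(1)\|_2^2$.

The function $G$ is entire and is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. For such a function and $0<\theta<1$, the three-lines theorem for Schatten norms (see [3, Theorem 2]) states that
$$\|G(\theta)\|_{2/\theta}\le\sup_{y\in\mathbb R}\|G(iy)\|_\infty^{1-\theta}\ \sup_{y\in\mathbb R}\|G(1+iy)\|_2^{\theta}.$$
Imaginary powers of $\sigma$ are unitary, so the norms on the right equal $\|V\|_\infty$ and $\|G(1)\|_2$. Take $\theta=2/\nu$, for which $G(\theta)=Z$, and raise to the power $\nu$. We obtain $\operatorname{Tr}|Z|^\nu\le\|V\|_\infty^{-\alpha}\|G(1)\|_2^2$. ∎

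## 5 The Proofs

### Proof of Theorem 3

**Upper bound.** Assume $\max\{\alpha,0\}\le\beta\le2$. Fix $\Phi,\sigma,V$ as in (8). We may assume $\Phi V\ne0$. Both $V$ and $\Phi V$ are traceless, so we can set
$$\delta=\operatorname{Tr}V_+=\operatorname{Tr}V_->0,\qquad k=\operatorname{rank}V_+\in[K-1],\qquad m=\operatorname{rank}(\Phi V)_+\in[M-1].$$
We claim that there are $a_+,a_->0$ with $a_++a_-\le1$ such that
$$H_\alpha(\sigma;V)\ge\delta^2\big[k^{-r}a_+^{\alpha-2}+(K-k)^{-r}a_-^{\alpha-2}\big],\tag{10}$$
$$H_\beta(\Phi\sigma;\Phi V)\le\delta^2\big[m^{s}a_+^{\beta-2}+(M-m)^{s}a_-^{\beta-2}\big].\tag{11}$$
Given the claim, put $x=a_+/(a_++a_-)$. The ratio in (8) is then at most $(a_++a_-)^{\beta-\alpha}$ times the fraction in (3). Since $\beta\ge\alpha$, this factor is at most one, and the upper bound follows.

**Case $\alpha=\beta=2$.** Here $H_2(\sigma;V)=\operatorname{Tr}V_+^2+\operatorname{Tr}V_-^2$, and likewise at the output. Lemma 11(2) gives $\operatorname{Tr}(\Phi V)_\pm\le\delta$. By Lemma 11(1), both (10) and (11) hold with $a_\pm=1/2$.

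In the remaining cases $\alpha<2$. Put $\gamma=\max\{\alpha,0\}$ and
$$h_\pm(t)=\operatorname{Tr}(\pm tV-\sigma)_+,\qquad t\ge0.$$
Let $P_\pm$ project onto the range of $V_\pm$. By Lemma 11(3), Lemma 10 applies to $h_\pm$ with $b=\operatorname{Tr}P_\pm\sigma$. Define $a_\pm$ by
$$J_\gamma(h_\pm)=\delta^2a_\pm^{\gamma-2}.$$
Then $a_++a_-\le\operatorname{Tr}(P_++P_-)\sigma\le1$.

We prove (11) first. Let $t\ge0$. By Lemma 11(2), the matrix $(t\Phi V-\Phi\sigma)_+$ has rank at most $m$ and trace at most $h_+(t)$. Similarly, $(-t\Phi V-\Phi\sigma)_+$ has rank at most $M-m$ and trace at most $h_-(t)$. For $\gamma\le\beta<2$, Proposition 9 and Lemma 11(1) give
$$H_\beta(\Phi\sigma;\Phi V)\le m^sJ_\beta(h_+)+(M-m)^sJ_\beta(h_-).$$
Lemma 10 now yields (11). The numbers $a_\pm$ do not depend on $\beta$, so (11) extends to $\beta=2$ by continuity. It remains to prove (10).

**Case $0\le\alpha<2$.** For $t\ge0$, the matrices $(tV-\sigma)_+$ and $(-tV-\sigma)_+$ have ranks at most $k$ and $K-k$. By Proposition 9 and Lemma 11(1),
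$$H_\alpha(\sigma;V)\ge k^{-r}J_\alpha(h_+)+(K-k)^{-r}J_\alpha(h_-).$$
Since $\gamma=\alpha$, this is (10).

**Case $\alpha<0$.** Now $\gamma=r=0$. Let $z_\pm>0$ be the largest eigenvalue of $\pm\sigma^{-1/2}V\sigma^{-1/2}$. Then $h_\pm(t)>0$ if and only if $t>1/z_\pm$. Hence $J_0(h_\pm)=z_\pm^2$ and $a_\pm=\delta/z_\pm$. Using Lemma 12 and $\|V\|_\infty\le\delta$, we get
$$H_\alpha(\sigma;V)\ge\delta^\alpha\big(z_+^{2-\alpha}+z_-^{2-\alpha}\big)=\delta^2\big(a_+^{\alpha-2}+a_-^{\alpha-2}\big).$$
This proves the claim.

**Lower bound.** We use only vectors and stochastic matrices. Let $u_A$ denote the uniform distribution on a set $A$. Choose $x\in(0,1)$, disjoint nonempty sets $A_\pm\subset[K]$, and disjoint nonempty sets $B_\pm\subset[M]$. Put
$$q=xu_{A_+}+(1-x)u_{A_-},\qquad v=u_{A_+}-u_{A_-}.$$
Let $W$ send each symbol of $A_+$ to $u_{B_+}$, and every other symbol to $u_{B_-}$.

To make all entries positive, mix $q$ and each column of $W$ with a fraction $\varepsilon$ of the uniform distribution. Call the results $q_\varepsilon$ and $W_\varepsilon$. Then $W_\varepsilon v=(1-\varepsilon)(u_{B_+}-u_{B_-})$, so only coordinates in $A_\pm$ and $B_\pm$ contribute to the two quadratic forms. Therefore
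$$\lim_{\varepsilon\to0}\frac{H_\beta(W_\varepsilon q_\varepsilon;W_\varepsilon v)}{H_\alpha(q_\varepsilon;v)}=\frac{|B_+|^{1-\beta}x^{\beta-2}+|B_-|^{1-\beta}(1-x)^{\beta-2}}{|A_+|^{1-\alpha}x^{\alpha-2}+|A_-|^{1-\alpha}(1-x)^{\alpha-2}}.$$
Take $A_\pm$ of sizes $k$ and $K-k$ if $\alpha>1$, and singletons otherwise. Take $B_\pm$ of sizes $m$ and $M-m$ if $\beta<1$, and singletons otherwise. The limit is then the fraction in (3), which completes the proof of that formula. If $\beta<\alpha\le2$, the same fraction tends to infinity as $x\to0$.

Finally, let $\beta<0$. Take $q=u_{[K]}$ and $v=e_1-e_2$. Let $W$ have first row $(\varepsilon,0,\dots,0)$, with the remaining mass of each column spread evenly over the other rows. Then $H_\beta(Wq;Wv)\ge\varepsilon^\beta K^{2-\beta}\to\infty$ as $\varepsilon\to0$, while $H_\alpha(q;v)$ is fixed. ∎

### Proof of Theorem 6

Put $N=\|\Phi\|_{\alpha\to\beta}^\beta$. By Lemma 11(2), every Hermitian $X$ satisfies
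$$\operatorname{Tr}(\Phi X)_+^\beta\le N\,\|X_+\|_\alpha^\beta.\tag{12}$$
In the first three cases below we prove that, for all $\sigma\succ0$ and all Hermitian $V$,
$$H_\beta(\Phi\sigma;\Phi V)\le N\,\|\sigma\|_\alpha^{\beta-\alpha}\,H_\alpha(\sigma;V).\tag{13}$$
In those cases either $\alpha=\beta$ or $\|\cdot\|_\alpha$ is convex. So (4) follows by integrating (13) along the segment from $\sigma$ to $\rho$, as in (6).

**Case $0<\alpha=\beta<1$.** Apply (12) to $X=tV-\sigma$ and integrate against $c_\alpha|t|^{-3}dt$. By Proposition 9, the result is (13).

For $\alpha\ge1$, put $\delta_\pm=\|V_\pm\|_\alpha$ and $h_\pm(t)=\|(\pm tV-\sigma)_+\|_\alpha$. If $\alpha<2$, Proposition 9 says that
$$H_\alpha(\sigma;V)=J_\alpha(h_+)+J_\alpha(h_-).\tag{14}$$

**Case $1\le\alpha\le\beta<2$.** If $\delta_\pm>0$, Lemmas 11(3) and 10 give a number $a_\pm\le\|\sigma\|_\alpha$ with
$$J_\beta(h_\pm)\le a_\pm^{\beta-\alpha}J_\alpha(h_\pm)\le\|\sigma\|_\alpha^{\beta-\alpha}J_\alpha(h_\pm).$$
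If $\delta_\pm=0$, then $h_\pm=0$ and the outer inequality is trivial. Proposition 9 and (12) give
$$H_\beta(\Phi\sigma;\Phi V)\le N\big(J_\beta(h_+)+J_\beta(h_-)\big).$$
Together with (14), these bounds prove (13).

**Case $1\le\alpha\le2\le\beta$.** At the input, we have
$$H_\alpha(\sigma;V)\ge(\delta_+^2+\delta_-^2)\,\|\sigma\|_\alpha^{\alpha-2}.\tag{15}$$
For $\alpha=2$ this is an equality. For $\alpha<2$ it follows from (14), (9) and the bound $h_\pm(t)\ge(\delta_\pm t-\|\sigma\|_\alpha)_+$.

At the output we use the theorem of Ball, Carlen and Lieb [2, Theorem 1]: for $\beta\ge2$ and all matrices $X,Y$,
$$\Big(\frac{\|X+Y\|_\beta^\beta+\|X-Y\|_\beta^\beta}2\Big)^{2/\beta}\le\|X\|_\beta^2+(\beta-1)\|Y\|_\beta^2.$$
Take $X=\Phi\sigma$ and $Y=\varepsilon\Phi V$, and raise both sides to the power $\beta/2$. Comparing the terms of order $\varepsilon^2$ gives
$$H_\beta(\Phi\sigma;\Phi V)\le\|\Phi\sigma\|_\beta^{\beta-2}\,\|\Phi V\|_\beta^2.$$
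Applying (12) to $\sigma$ and to $\pm V$, we get
$$\|\Phi\sigma\|_\beta^\beta\le N\|\sigma\|_\alpha^\beta,\qquad\|\Phi V\|_\beta^\beta\le N(\delta_+^\beta+\delta_-^\beta)\le N(\delta_+^2+\delta_-^2)^{\beta/2}.$$
Hence $H_\beta(\Phi\sigma;\Phi V)\le N\|\sigma\|_\alpha^{\beta-2}(\delta_+^2+\delta_-^2)$, and (15) yields (13).

**Case $\alpha<\min\{1,\beta\}$.** Put $\gamma=\min\{1,\beta\}$. We have already proved (4) for the pair $(\gamma,\beta)$.

The function $\|\cdot\|_\beta^\gamma$ is subadditive on positive semidefinite matrices. For $\beta\ge1$ this is the triangle inequality. For $\beta<1$ it is McCarthy's inequality $\operatorname{Tr}(A+B)^\beta\le\operatorname{Tr}A^\beta+\operatorname{Tr}B^\beta$ [16]. If $X=\sum_i\lambda_iP_i\succeq0$ is a spectral decomposition into rank-one projections, then
$$\|\Phi X\|_\beta^\gamma\le\sum_i\lambda_i^\gamma\|\Phi P_i\|_\beta^\gamma\le\|\Phi\|_{\alpha\to\beta}^\gamma\|X\|_\gamma^\gamma.$$
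Thus $\|\Phi\|_{\gamma\to\beta}^\beta\le N$.

By homogeneity, we may assume $\max\{\|\rho\|_\alpha,\|\sigma\|_\alpha\}=1$. Then $\|\rho\|_\gamma,\|\sigma\|_\gamma\le1$ and $\rho,\sigma\preceq I$. Since $x^{\gamma-2}\le x^{\alpha-2}$ on $(0,1]$, formulas (5) and (6) give $D_\gamma(\rho\Vert\sigma)\le D_\alpha(\rho\Vert\sigma)$. Therefore
$$D_\beta(\Phi\rho\Vert\Phi\sigma)\le N\,D_\gamma(\rho\Vert\sigma)\le N\,D_\alpha(\rho\Vert\sigma).$$

**Optimality.** Take $\sigma\succ0$ with $\|\sigma\|_\alpha=1$, and let $\rho=(1-\varepsilon)\sigma$. By (5) and (7),
$$\lim_{\varepsilon\to0^+}\frac{D_\beta(\Phi\rho\Vert\Phi\sigma)}{D_\alpha(\rho\Vert\sigma)}=\frac{\operatorname{Tr}(\Phi\sigma)^\beta}{\operatorname{Tr}\sigma^\alpha}=\|\Phi\sigma\|_\beta^\beta.$$
The supremum over such $\sigma$ is $N$.

For the statement about vectors, run the same proof with every matrix diagonal. ∎

## 6 Conclusion

The extent to which Tsallis Bregman divergences violate data processing can be measured exactly. Over all channels it is given by (3), which contains the Pinsker constants of [4] for $\alpha\le2$ as the case $\beta=2$. For a single positive map it is a power of an operator norm. Both facts come from writing curvature inside the positive cone as an integral of overshoots outside it.

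Theorem 3 does not cover output orders $\beta>2$, or two-dimensional inputs with $\alpha>2$. Theorem 6 is sharp on the positive cone, and a given channel may admit a smaller constant when both arguments are required to have trace one.

## References

1. M. A. Akcoglu and L. Sucheston. Dilations of positive contractions on $L_p$ spaces. *Canad. Math. Bull.* 20, 1977.
2. K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
3. S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 2013.
4. G. Beretta, T. Cesari and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.
5. L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.* 79, 1947.
6. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
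7. R. Y. Chen and J. A. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. *Electron. J. Probab.* 19, 2014.
8. P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 2023.
9. P. Harremoës. Entropy of spin factors. arXiv:1707.03222, 2017.
10. O. Heinävaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.
11. C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Comm. Math. Phys.* 405, 2024.
12. J. Jiao, T. A. Courtade, A. No, K. Venkat and T. Weissman. Information measures: the curious case of the binary alphabet. *IEEE Trans. Inform. Theory* 60, 2014.
13. M. Junge and C. Le Merdy. Dilations and rigid factorisations on noncommutative $L^p$-spaces. *J. Funct. Anal.* 249, 2007.
14. R. Latała and K. Oleszkiewicz. Between Sobolev and Poincaré. *Lecture Notes in Math.* 1745, 2000.
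15. M. Lewin and J. Sabin. A family of monotone quantum relative entropies. *Lett. Math. Phys.* 104, 2014.
16. C. A. McCarthy. $c_p$. *Israel J. Math.* 5, 1967.
17. A. Müller-Hermes and D. Reeb. Monotonicity of the quantum relative entropy under positive maps. *Ann. Henri Poincaré* 18, 2017.
18. J. Pitrik and D. Virosztek. On the joint convexity of the Bregman divergence of matrices. *Lett. Math. Phys.* 105, 2015. arXiv:1405.7885.
19. G. Yoeli and G. Gour. A half-page proof of Frenkel's integral formula. arXiv:2612.06196, 2026.

## Appendix A: Proofs of the Remarks and of Identity (2)

*Proof of Remark 4.* For the lower bound, take $x=1/2$, $k=\lfloor K/2\rfloor$ and $m=\lfloor M/2\rfloor$ in (3).

For the upper bound, fix $x$ and consider $\gamma\mapsto(2x)^{\gamma-2}+(2-2x)^{\gamma-2}$. This function is convex, and its derivative at $\gamma=2$ is $\ln(4x(1-x))\le0$. It is therefore nonincreasing on $(-\infty,2]$, which gives
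$$x^{\beta-2}+(1-x)^{\beta-2}\le2^{\alpha-\beta}\big(x^{\alpha-2}+(1-x)^{\alpha-2}\big).$$
In (3), bound $m$ and $M-m$ by $M-1$, and bound $k$ and $K-k$ by $K-1$. The upper bound follows.

If $\alpha\le1\le\beta$, then $r=s=0$ and the two bounds coincide. If $\alpha=\beta<2$, take $k=K-1$ and $m=M-1$, and let $x\to0$. ∎

*Proof of Remark 5.* For $\beta=2$, the numerator in (3) equals $2$. By Hölder's inequality and its equality case, the infimum of the denominator over $x$ is
$$\big(k^{-r/(3-\alpha)}+(K-k)^{-r/(3-\alpha)}\big)^{3-\alpha}.$$
By convexity and symmetry, this is least at $k=\lfloor K/2\rfloor$. Its value there is $4C_{\alpha,K}$, by the explicit formula in [4].

Now let $\alpha>2$ and $K\ge3$. Take $q=(1-(K-1)\varepsilon,\varepsilon,\dots,\varepsilon)$ and $v=e_2-e_3$. Let $W$ send inputs $2$ and $3$ to outputs $1$ and $2$ respectively, and every other input to the uniform distribution. As $\varepsilon\to0$, we have $H_\alpha(q;v)=2\varepsilon^{\alpha-2}\to0$, while $H_\beta(Wq;Wv)\to2M^{2-\beta}$. So the supremum in (8) is infinite. ∎

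*Proof of Remark 7.* By (7), a finite constant in (4) would give (13) with that constant in place of $N$. Take $q=(1,\varepsilon)$ and $v=e_2$, so that $\|q\|_\alpha\to1$ and $H_\alpha(q;v)=\varepsilon^{\alpha-2}$. If $\beta<\alpha$, use the identity matrix, for which the output curvature is $\varepsilon^{\beta-2}$. If $\alpha>2$, use $W=(1\ \ 1)$, for which it is $(1+\varepsilon)^{\beta-2}$. In both cases the ratio of output to input curvature is unbounded as $\varepsilon\to0$. ∎

*Proof of (2).* Let $V=\rho-\sigma$ and $g(t)=\operatorname{Tr}(\sigma+tV)_-^\alpha$, which vanishes on $[0,1]$. After a change of variable, Proposition 9 gives
$$H_\alpha(\sigma+uV;V)=c_\alpha\int_{\mathbb R}\frac{g(t)}{|t-u|^3}\,dt,\qquad0\le u\le1.$$
Insert this into (6) and apply Tonelli's theorem. The identity follows from
$$\int_0^1\frac{1-u}{|t-u|^3}\,du=\frac1{2t^2|t-1|},\qquad t\notin[0,1].\qquad∎$$

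## Appendix B: Proof of Corollary 8

*Part 1.* Define the positive map
$$\Psi X=(\Phi\omega)^{-\kappa}\,\Phi(\omega^\kappa X\omega^\kappa)\,(\Phi\omega)^{-\kappa}.$$
With $X=\omega^{-\kappa}\rho\,\omega^{-\kappa}$, the function in the statement equals $\operatorname{Tr}X^\alpha-\operatorname{Tr}(\Psi X)^\alpha$.

For $\alpha>1$, positive trace-preserving maps do not increase $\widetilde Q_\alpha$ [3, 17]. By homogeneity and continuity, this means that $\|\Psi\|_{\alpha\to\alpha}\le1$. The Bregman divergence of $X\mapsto\operatorname{Tr}X^\alpha-\operatorname{Tr}(\Psi X)^\alpha$ is
$$\alpha(\alpha-1)\big[D_\alpha(X\Vert Y)-D_\alpha(\Psi X\Vert\Psi Y)\big],$$
which is nonnegative by Theorem 6. The function is therefore convex in $X$, and hence in $\rho$.

*Part 2.* Apply part 1 with $\omega=\omega_1\otimes\omega_2\otimes\omega_3$ and with $\Phi$ the partial trace over the third factor. The function
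$$G(\tau)=\widetilde Q_\alpha(\tau\Vert\omega)-\widetilde Q_\alpha(\tau_{12}\Vert\omega_1\otimes\omega_2)$$
is convex. Put $\rho'=\omega_1\otimes\rho_{23}$. Since $\widetilde Q_\alpha$ is multiplicative under tensor products and $\widetilde Q_\alpha(\omega_1\Vert\omega_1)=1$,
$$G(\rho)=F(123)-F(12),\qquad G(\rho')=F(23)-F(2).$$

The gradient of the first term of $G$ at $\rho'$ is
$$\alpha\,\omega^{-\kappa}(\omega^{-\kappa}\rho'\omega^{-\kappa})^{\alpha-1}\omega^{-\kappa}.$$
Its first tensor factor is $\omega_1$ raised to the power $(1-2\kappa)(\alpha-1)-2\kappa=0$, which is the identity. The same computation applies to the second term. Hence $\nabla G(\rho')=I\otimes Y$ for some matrix $Y$ on the last two factors.

The states $\rho$ and $\rho'$ have the same marginal on those factors, so $\operatorname{Tr}[\nabla G(\rho')(\rho-\rho')]=0$. Convexity gives $G(\rho)\ge G(\rho')$, which is the stated inequality. ∎
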